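\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\No}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\hO}{\widehat{\Omega}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{rem}[lemma]{Remark}

\title[Limits of mask estimation from exact observations]{Limits on the estimation of binary time-frequency masks from exact observations of filtered noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

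\begin{document}

\begin{abstract}
We study how many exact observations of filtered complex white noise are needed to estimate a binary time-frequency mask $\Omega\subset\R^{2d}$. We take the worst case over compact masks that fill half of a large ball and have at most twice its perimeter. Romero and Speckbacher showed that $\mathcal{O}(\log(|\Omega|/\varepsilon))$ observations confine the error to a fixed neighborhood of $\partial\Omega$ with probability $1-\varepsilon$. For the Gaussian window we prove that no estimator does better, even with data of infinite precision. For a neighborhood of radius $r$, between a constant and half the radius of the ball, the optimal number has order $1+\log(|\Omega|/\varepsilon)/r^{2d+2}$. We also find the order of the optimal expected error when observations are fewer than a small multiple of $\log|\Omega|$. These lower bounds cannot be extended to all windows: for a known, Baire generic Schwartz window, one observation almost surely determines any compact mask of finite perimeter, up to a null set.
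\end{abstract}

\maketitle

\section{Introduction}
Let $g\in\S(\R^d)$ be a window with $\|g\|_2=1$. For $z=(x,\xi)\in\R^{2d}$, write $\pi(z)g(t)=e^{2\pi i\xi\cdot t}g(t-x)$, and let $V_gf(z)=\langle f,\pi(z)g\rangle$ be the short-time Fourier transform of a signal $f$. A \emph{mask} $m:\R^{2d}\to\R$ acts on signals through the filter
\begin{equation}\label{eq:filter}
H_mf=V_g^*(m\,V_gf)=\int_{\R^{2d}}m(z)\,V_gf(z)\,\pi(z)g\ud z .
\end{equation}
For a \emph{binary} mask $m=\chi_\Omega$ we write $H_\Omega$.

Romero and Speckbacher \cite{RS} proved that $\Omega$ can be read off from the response of $H_\Omega$ to white noise that is not itself recorded. If about $\log|\Omega|$ responses are available, a level set of their average spectrogram agrees with $\Omega$ outside a fixed neighborhood of $\partial\Omega$. They also argued informally that finer details of the boundary are out of reach.

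It is not clear that either the logarithm or the neighborhood is forced by their model. The outputs are observed exactly, and an estimator may use arbitrarily faint features of them. Such features carry a great deal of information. For instance, with the Gaussian window, one observation distinguishes with certainty between a disk and the same disk with an off-center circular hole, however small (Remark~\ref{rem:singular}). Thus the usual lower bound, in which a hole is hidden at one of many places, breaks down.

The purpose of this article is to show that the answer depends on the window. For the Gaussian, the faint features can be concealed by a random perforation of the mask, and both the logarithm and the neighborhood are necessary. For a generic window, neither is.

\section{Results}
\subsection{Mask estimation with the Gaussian window}
\subsubsection*{Setup} Let $B_R\subset\R^{2d}$ be the open ball of radius $R$ about the origin, and let $|\partial\Omega|$ be the $(2d-1)$-dimensional Hausdorff measure of the topological boundary of $\Omega$. We consider the class
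\[
\M_R=\big\{\Omega\subset\overline{B_R}\text{ compact}:\ |\Omega|\ge\tfrac12|B_R|,\ \ |\partial\Omega|\le2|\partial B_R|\big\}.
\]
For large $R$, these masks satisfy the largeness condition of \cite{RS}, and $\log|\Omega|\asymp\log R$.

\subsubsection*{Data} We observe $H_\Omega\No_1,\dots,H_\Omega\No_K\in L^2(\R^d)$, where the $\No_k$ are independent complex Gaussian white noises of variance one. An \emph{estimator} is any set $\hO\subset\R^{2d}$ such that $\chi_{\hO}(z)$ is a Borel function of $z$ and the data. No continuity is required. Estimators may use the window, the variance and the parameters of the problem, which only strengthens the lower bounds.

\subsubsection*{Goal} Write $E^r=\{z:\operatorname{dist}(z,E)<r\}$. Let $K_g(R,r,\varepsilon)$ be the least $K\ge1$ for which some estimator satisfies
\begin{equation}\label{eq:success}
\Omega\triangle\hO\subseteq[\partial\Omega]^r
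\end{equation}
with probability at least $1-\varepsilon$, for every $\Omega\in\M_R$. Let also
\[
\mathcal{E}_g(R,K)=\inf_{\hO}\ \sup_{\Omega\in\M_R}\frac{\E\,|\Omega\triangle\hO|}{|\partial\Omega|}.
\]
By \cite[Theorems 2.1 and 2.3]{RS}, every window has constants $r_g,C_g$ such that, for large $R$ and $\varepsilon\le1/2$,
\begin{equation}\label{eq:RS}
K_g(R,r_g,\varepsilon)\le C_g\log(R/\varepsilon),\qquad \mathcal{E}_g(R,K)\le C_g\quad\text{if }K\ge C_g\log R .
\end{equation}
We ask how far \eqref{eq:RS} can be improved.

\subsubsection*{Estimation limits} Let $\varphi(t)=2^{d/4}e^{-\pi|t|^2}$. Constants, including those implied by $\asymp$, depend only on $d$ unless we say otherwise. Our main result is the following.

\begin{theorem}[Optimal number of observations]\label{th1}
Let $g=\varphi$. There are constants $r_0,R_0,C$ such that, for $R\ge R_0$, $r_0\le r\le R/2$ and $0<\varepsilon\le1/2$,
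\[
K_\varphi(R,r,\varepsilon)\asymp1+\frac{\log(R/\varepsilon)}{r^{2d+2}} .
\]
Moreover, if $R\ge R_0$ and $r\ge1$, then for every estimator there is $\Omega\in\M_R$ for which \eqref{eq:success} has probability at most $CKr^{2d+2}/\log R$.
\end{theorem}

The expected error obeys a law with a different exponent.

\begin{theorem}[Optimal expected error]\label{th2}
There is a constant $t_0$ such that, whenever $t:=(\log R)/K\ge t_0$,
\[
\mathcal{E}_\varphi(R,K)\asymp\Big(\frac{t}{\log t}\Big)^{\frac1{2d}} .
\]
\end{theorem}

Finally, details below the unit scale are exponentially expensive.

\begin{theorem}[Boundary details]\label{th3}
There is a constant $c>0$ such that, for $0<r\le1$ and all $R$ sufficiently large in terms of $r$ and $d$,
\[
K_\varphi(R,r,1/2)\ge c\,e^{c/r^2}\log R .
\]
\end{theorem}

These theorems have the following consequences for the Gaussian window.

\noindent$\bullet$ Both statements in \eqref{eq:RS} are optimal up to constants. With $K=o(\log R)$, no estimator achieves a fixed radius in \eqref{eq:success}, or an expected error $\mathcal{O}(|\partial\Omega|)$, throughout $\M_R$.

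\noindent$\bullet$ With $K=\mathcal{O}(\log R)$, the radius in \eqref{eq:success} cannot tend to zero as $R\to\infty$.

\noindent$\bullet$ For $d=K=1$ and $\varepsilon=1/2$, the optimal radius has order $(\log R)^{1/4}$, while the optimal expected error per unit of perimeter has order $(\log R/\log\log R)^{1/2}$.

\subsection{Generic windows}
The bounds \eqref{eq:RS} hold for all Schwartz windows, but their converses do not.

\begin{theorem}[Exact recovery from one observation]\label{th4}
There is a dense $G_\delta$ subset of $\{g\in\S(\R^d):\|g\|_2=1\}$, in the Schwartz topology, whose elements $g$ have the following property. There is an estimator, depending on $g$ and using one observation, such that for every compact $\Omega$ with $|\partial\Omega|<\infty$,
\[
\Omega\triangle\hO\subseteq\partial\Omega\qquad\text{almost surely.}
\]
In particular, $K_g(R,r,\varepsilon)=1$ and $\mathcal{E}_g(R,1)=0$ for all $R,r,\varepsilon>0$.
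\end{theorem}

\subsection{Related literature and technical overview}
The closest earlier work is \cite{RS}. Halvdansson \cite{Ha} extended its estimator to non-binary masks. Recovery of a mask from eigenfunctions of the filter is studied in \cite{AD,AGR,Ra}. Minimax lower bounds are known for a finite-dimensional relative of our problem, imaging under speckle noise with random Gaussian measurement matrices \cite{XJM}. We know of no published lower bound for the model of \cite{RS}.

Our main tool is Theorem~\ref{th:reduction}. It provides a random set $W$, made of tiny cubes of total perimeter at most one, whose removal from the mask reduces the exact data to a finite-dimensional Gaussian experiment. The principle that mixtures of mutually singular laws can overlap is classical; see \cite{MPW}, and \cite{LPP} for its use in signal detection. The difficulty here is that only a binary mask of finite perimeter can be randomized. In addition, the resulting disturbance depends on the unknown input, and so might reveal it. We build $W$ in infinitely many layers, each concealing the error of the previous one, in a manner reminiscent of Nash--Moser iteration. One random $K\times K$ matrix, shared by all layers, conceals the dependence on the input.

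After this reduction we use standard many-hypotheses arguments \cite{Ts}, and the matching estimators are scan statistics, as in \cite{ADH}. The exponent $2d+2$ is familiar from hole probabilities of Gaussian entire functions \cite{ST,Zr}. Theorem~\ref{th4} borrows Dirac combs and the Zak transform from operator identification \cite{KP,PW,HB}. There the comb is a known input; here the input is unknown, and approximate combs occur in the tail of the window.

Our results have some limitations. The masks behind the factor $\log R$ have infinitely many small holes, and we do not prove that this factor is needed for smooth masks. Our upper bounds use the window and the variance, unlike those of \cite{RS}. We give no upper bound matching Theorem~\ref{th3}, and Theorem~\ref{th4} comes with no stability estimate.

\subsection{Organization} Section~\ref{sec:pre} collects notation and probabilistic tools. Section~\ref{sec:filters} constructs masks with prescribed filters, and Section~\ref{sec:proofs} contains the proofs of the theorems.

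\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
The positive constants $c,C$ may change from line to line. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $|X_\alpha|$ for the Euclidean norm of row $\alpha$ of a matrix $X$. The total variation distance and the Kullback--Leibler divergence between the laws of $X$ and $Y$ are $\TV(X,Y)$ and $\KL(X\|Y)$.

\subsection{Sets with finite perimeter}
If $\Omega$ is compact and $|\partial\Omega|<\infty$, then $\chi_\Omega$ has variation at most $|\partial\Omega|$; see \cite[Chapter 3]{AFP}. Hence
\begin{equation}\label{eq:BV}
\|\chi_\Omega(\cdot+h)-\chi_\Omega\|_1\le|h|\,|\partial\Omega| .
\end{equation}
By the isoperimetric inequality, $|\partial\Omega|\asymp R^{2d-1}$ on $\M_R$.

\subsection{Complex Gaussian vectors}
Let $\Gamma_n$ be the squared norm of a standard complex Gaussian vector in $\C^n$. It has density $x^{n-1}e^{-x}/(n-1)!$, so
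\begin{equation}\label{eq:gamma}
\P(\Gamma_n\le x)\le x^n/n!\le(ex/n)^n,\qquad \P(\Gamma_n\ge x)\le2^ne^{-x/2}.
\end{equation}
Let $G$ be a matrix with $K$ columns, countably many rows, and independent standard complex Gaussian entries. In finite dimension, the divergence of $\mathcal{CN}(0,\Sigma)$ from $\mathcal{CN}(0,I)$ is $\tr(\Sigma-I-\log\Sigma)$. On a countable product, $\KL$ and $\TV$ are suprema over finite marginals. Therefore
\begin{align}
\KL\big((I+\Delta)G\,\|\,G\big)&\le5K\|\Delta\|_F^2\qquad\text{if }\|\Delta\|_F\le1/5,\label{eq:KL1}\\
\KL\big((I-T)G\,\|\,G\big)&\le2K\sum_n\log\frac1{1-t_n},\label{eq:KL2}
\end{align}
where $T$ is Hermitian with eigenvalues $t_n\in[0,1)$, and is diagonal or has finitely many non-zero entries.

\subsection{Comparison of distributions}
We use three standard facts \cite[Chapter 2]{Ts}. The first is $\TV^2\le\KL/2$. The second is that the two error probabilities of any test between $X$ and $Y$ add up to at least $\frac12e^{-\KL(X\|Y)}$. The third is Fano's inequality, in the following form. Let $J$ be uniform on $\{1,\dots,n\}^p$, and suppose that the conditional laws of $X$ given $J$ have divergence at most $\kappa$ from one fixed law. Then every randomized guess $\widehat J$ based on $X$ satisfies
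\begin{equation}\label{eq:Fano}
\frac1p\sum_{l=1}^p\P(\widehat J_l=J_l)\le\frac{\kappa/p+\log2}{\log n}.
\end{equation}
(Apply the usual inequality to each $J_l$. By independence, the mutual informations satisfy $\sum_lI(J_l;X)\le I(J;X)\le\kappa$.)

\begin{lemma}\label{lem:uniform}
\emph{(i)} Let $\theta_1,\theta_2,\dots$ be independent sequences, each made of independent uniform variables on $[-\frac12,\frac12]$. Let $\zeta_j$ be a measurable function of $\theta_1,\dots,\theta_{j-1}$ with $\|\zeta_j\|_{\ell^1}\le\epsilon_j$. Then $\TV\big((\theta_j+\zeta_j)_j,(\theta_j)_j\big)\le\sum_j\epsilon_j$.

\emph{(ii)} Let $M$ be uniform on a ball $\mathbb B\subset\R^n$ of radius $1/2$. If the supremum and the Lipschitz constant of $\eta:\mathbb B\to\R^n$ are at most $\epsilon\le1/(2n)$, then $\TV(M+\eta(M),M)\le Cn\epsilon$.
\end{lemma}
\begin{proof}
(i) A deterministic shift changes the law of $\theta_j$ by at most its $\ell^1$ norm. Consider the first $n$ sequences. Conditioning on $\theta_1,\dots,\theta_{n-1}$, we can replace $\theta_n+\zeta_n$ by $\theta_n$ at cost $\epsilon_n$. As $\theta_n$ is independent of the earlier terms, we can continue by induction. Then let $n\to\infty$.

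(ii) The map $\mathrm{id}+\eta$ has a $(1-\epsilon)^{-1}$-Lipschitz inverse, and its range lies in the concentric ball of radius $1/2+\epsilon$. Thus, for every Borel set $A$,
\[
\P(M+\eta(M)\in A)\le(1-\epsilon)^{-n}\big[\P(M\in A)+(1+2\epsilon)^n-1\big]\le\P(M\in A)+Cn\epsilon.\qedhere
\]
\end{proof}

\section{Time-frequency filters in the Hermite basis}\label{sec:filters}
From now until Section~\ref{sec:generic}, the window is $\varphi$. In this section $L$ is a large integer and $K\le L$.

\subsection{Basic properties}
The operator $H_m$ is self-adjoint and increases with $m$. Moreover $H_{\R^{2d}}=I$, $\tr H_E=|E|$ and $H_{E+z}=\pi(z)H_E\pi(z)^*$.

Identify $(x,\xi)$ with $z=x-i\xi\in\C^d$. The Hermite functions $h_\alpha$, $\alpha\in\N_0^d$, satisfy
\[
V_\varphi h_\alpha(z)=e^{-\pi ix\cdot\xi}\,(\pi^{|\alpha|}/\alpha!)^{1/2}z^\alpha e^{-\pi|z|^2/2};
\]
see \cite[Section 3.4]{Gr}. We identify operators with their matrices in this basis. With $\omega_\alpha=(\sqrt\pi L)^{|\alpha|}/\sqrt{\alpha!}$,
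\begin{equation}\label{eq:matrix}
(H_m)_{\beta\alpha}=\omega_\alpha\omega_\beta\int m(z)\,(z/L)^\alpha(\bar z/L)^\beta e^{-\pi|z|^2}\ud z .
\end{equation}
The data are then the matrix $H_\Omega G$, where the entries $G_{\alpha k}=\langle\No_k,h_\alpha\rangle$ are independent standard complex Gaussians.

If $m$ depends only on $|z_1|,\dots,|z_d|$, then $H_m$ is diagonal. In particular, as in \cite{Da}, $H_{B_r}$ has the diagonal entries $\lambda_\alpha(r)=\P(\Gamma_{|\alpha|+d}\le\pi r^2)$. Bounding the factor $e^{-x}$ in the density between $e^{-4\pi r^2}$ and $1$ gives
\begin{equation}\label{eq:doubling}
\lambda_\alpha(2r)-\lambda_\alpha(r)\ge4^{|\alpha|}e^{-4\pi r^2}\lambda_\alpha(r).
\end{equation}

\begin{rem}\label{rem:singular}\rm
Let $d=1$. By \eqref{eq:gamma}, the Bargmann transform of $H_{B_R}\No$ almost surely has Taylor coefficients $\mathcal{O}(C_R^n/n!^{3/2})$, and hence order at most $2/3$. For $z_0\ne0$, the transform of $H_{B_r(z_0)}\No$ is $e^{\pi\overline{z_0}z}$ times a non-zero entire function of order at most $2/3$, so it has order $1$. Hence, if $B_r(z_0)\subset B_R$, the laws of the data for $\overline{B_R}$ and $\overline{B_R}\setminus B_r(z_0)$ are mutually singular.
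\end{rem}

The Cauchy--Schwarz inequality gives $\sum_\alpha\omega_\alpha u^{|\alpha|}\le2^{d/2}e^{\pi dL^2u^2}$ for $u>0$. Taking $u=8$ and $u=4\sqrt P/L$, we obtain
\begin{equation}\label{eq:weights}
\sum_\alpha\omega_\alpha8^{|\alpha|}\le e^{CL^2},\qquad \sum_{|\alpha|>P}\omega_\alpha4^{|\alpha|}\le e^{CP}\Big(\frac L{\sqrt P}\Big)^P\quad(P\ge L^2).
\end{equation}
For $1\le s\le2$, we measure matrices in the norm
\[
\|A\|_{(s)}=\sum_{\alpha,\beta}\frac{2^{|\alpha|}\,|A_{\beta\alpha}|}{\omega_\beta\,s^{|\beta|}},
\]
which decreases with $s$.

\subsection{Bordered matrices}
Let $\I=\{(k,0,\dots,0):0\le k<K\}$, and note that $\omega_\alpha\ge1$ on $\I$. For a matrix $Y$ with $K$ columns, let $Y^0$ be the square block of rows in $\I$, and $Y^1$ the block of remaining rows. A \emph{bordered matrix} is a Hermitian matrix that, in this splitting, has the form
\[
[S,X]:=\begin{pmatrix}S&X^*\\X&0\end{pmatrix}.
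\]

Call $G$ \emph{regular} if $|G_\alpha|\le2^{|\alpha|}L$ for all $\alpha$, and $\|(G^0)^{-1}\|\le L^2$. Then
\begin{equation}\label{eq:regular}
\P(G\text{ is not regular})\le C/L .
\end{equation}
For the first condition, use Markov's inequality. For the second, $\|(G^0)^{-1}\|_F^2=\sum_k\delta_k^{-2}$, where $\delta_k$ is the distance from column $k$ of $G^0$ to the span of the other columns. Each $\delta_k^2$ has the law of $\Gamma_1$, so $\min_k\delta_k\ge1/L$ except with probability $K/L^2$.

On a regular input, bordered matrices can imitate general Hermitian ones.

\begin{lemma}\label{lem:border}
Let $G$ be regular, and let $A$ be Hermitian with $\|A\|_{(s)}<\infty$. There is a bordered matrix, depending linearly on $A$, such that $[S,X]G=AG$ and
\[
\|S\|_F+\sum_{\beta\notin\I}\frac{|X_\beta|}{\omega_\beta s^{|\beta|}}\le e^{CL^2}\|A\|_{(s)} .
\]
\end{lemma}
\begin{proof}
The matrix $Y=AG$ satisfies $\sum_\beta|Y_\beta|/(\omega_\beta s^{|\beta|})\le L\|A\|_{(s)}$. Set
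\[
X=Y^1(G^0)^{-1},\qquad S=(Y^0-X^*G^1)(G^0)^{-1}.
\]
By \eqref{eq:weights}, $\omega_\beta(2s)^{|\beta|}\le e^{CL^2}$. So the series defining $X^*G^1$ and $G^*AG$ converge absolutely, and the stated bound holds. Clearly $[S,X]G=Y$. Finally, $S$ is Hermitian because
\[
(G^0)^*SG^0=G^*AG-(G^1)^*Y^1-(Y^1)^*G^1 .\qedhere
\]
\end{proof}

\subsection{Masks with prescribed filters}
For $j\ge2$, let $s_j=2-1/j$ and $\tau_j=(s_{j+1}-s_j)/4\asymp j^{-2}$. Define the layers
\begin{align*}
U_j&=\{z:\ s_j+\tau_j<|z_i|/L<s_j+2\tau_j\ \text{ for all }i\},\\
U_j^+&=\{z:\ s_j<|z_i|/L<s_j+3\tau_j\ \text{ for all }i\}.
\end{align*}
The sets $U_j^+$ are pairwise disjoint. In the next two lemmas, $P\ge L^2$ is an integer, $q=j^P$, and $C_0\ge1$ is a constant depending only on $d$. We use repeatedly that $e^{CL^2}$ and $(C/\tau_j)^{CP}$ are bounded by fixed powers of $q$.

\begin{lemma}\label{lem:gray}
Let $A$ be a bordered matrix with $|A_{\beta\alpha}|\le2L\,\omega_\beta s_j^{|\beta|}$ for all $\alpha\in\I$ and all $\beta$. There is a real function $m$, depending linearly on $A$ and vanishing outside $U_j$, such that
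\[
\|m\|_\infty\le q^{C_0},\qquad \|H_m-A\|_{(s_{j+1})}\le q^{C_0}\big(L/\sqrt P\big)^P .
\]
\end{lemma}
\begin{proof}
The interval $J=\big((s_j+\tau_j)^2,(s_j+2\tau_j)^2\big)\subset[1,4]$ has length at least $\tau_j$. Split it into $P+1$ intervals of equal length $h$. For $t$ in the first one and $0\le i,l\le P$, let $h\,p_l(t+ih)$ be the coefficient of $x^l$ in the $i$-th Lagrange polynomial for the nodes $t,t+h,\dots,t+Ph$. This coefficient has modulus at most $5^P/(h^P\,i!\,(P-i)!)\le(C/\tau_j)^P$. Put $p_l=0$ outside $J$. Interpolating $x^k$ and integrating over $t$, we get
\[
\int_Jp_l(t)\,t^k\ud t=\delta_{kl}\quad(0\le k,l\le P),\qquad\|p_l\|_\infty\le q^C .
\]

For pairs $(\alpha',\beta')$ with at least one member in $\I$, define on $\C^d$
\[
\nu_{\alpha'\beta'}(w)=\prod_{i=1}^d\frac1\pi\Big(\frac{w_i}{|w_i|}\Big)^{\beta_i'-\alpha_i'}|w_i|^{-|\beta_i'-\alpha_i'|}\;p_{\min(\alpha_i',\beta_i')}(|w_i|^2).
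\]
Integrate this against $w^\alpha\bar w^\beta$ in polar coordinates. The result is zero unless $\beta-\alpha=\beta'-\alpha'$, and in that case it is $\prod_i\int_Jp_{\min(\alpha_i',\beta_i')}(t)\,t^{\min(\alpha_i,\beta_i)}\ud t$. Hence
\begin{equation}\label{eq:dual}
\int\nu_{\alpha'\beta'}(w)\,w^\alpha\bar w^\beta\ud w=\delta_{\alpha\alpha'}\delta_{\beta\beta'}\qquad\text{if }\min(|\alpha|,|\beta|)\le P .
\end{equation}
Also $\overline{\nu_{\alpha'\beta'}}=\nu_{\beta'\alpha'}$, and $|\nu_{\alpha'\beta'}|\le q^C(s_j+\tau_j)^{-|\beta'|}$ for $\alpha'\in\I$. Summing geometric series, we see that
\[
\mu=\sum_{\alpha',\beta'}\frac{A_{\beta'\alpha'}}{\omega_{\alpha'}\omega_{\beta'}}\,\nu_{\alpha'\beta'}\qquad\text{and}\qquad m(z)=L^{-2d}e^{\pi|z|^2}\mu(z/L)
\]
are real and bounded by $q^C$.

By \eqref{eq:matrix} and \eqref{eq:dual}, $(H_m)_{\beta\alpha}=A_{\beta\alpha}$ when $\min(|\alpha|,|\beta|)\le P$. For all other pairs, $A_{\beta\alpha}=0$ and $|(H_m)_{\beta\alpha}|\le q^C\omega_\alpha\omega_\beta2^{|\alpha|}(s_j+2\tau_j)^{|\beta|}$. Thus
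\[
\|H_m-A\|_{(s_{j+1})}\le q^C\sum_\beta\Big(\frac{s_j+2\tau_j}{s_{j+1}}\Big)^{|\beta|}\sum_{|\alpha|>P}\omega_\alpha4^{|\alpha|},
\]
and \eqref{eq:weights} completes the proof.
\end{proof}

Next we pass to binary masks, as in halftone printing.

\begin{lemma}\label{lem:binary}
Let $0\le u\le b\chi_{U_j}$ with $b<1$, and let $0<\delta\le\tau_j$. There is a finite union $W\subset U_j^+$ of open cubes such that
\[
|\partial W|\le q^{C_0}\sqrt b/\delta,\qquad\|H_W-H_u\|_{(s_{j+1})}\le q^{C_0}\,b\,\delta .
\]
\end{lemma}
\begin{proof}
At most $C(L/\delta)^{2d}$ cubes $Q$ of the grid $\delta\Z^{2d}$ meet $U_j$, and they lie in $U_j^+$ because $L$ is large. In each of them place a concentric open cube of volume $\int_Qu$, and let $W$ be the union. Each new cube has perimeter at most $Cb^{1-1/(2d)}\delta^{2d-1}$. This gives the first bound.

The function $\chi_W-u$ has integral zero on each $Q$, and $L^1$ norm at most $CbL^{2d}$. On $U_j^+$, the gradient of $(z/L)^\alpha(\bar z/L)^\beta e^{-\pi|z|^2}$ is bounded by $C(|\alpha|+|\beta|+L)\,2^{|\alpha|}(s_j+3\tau_j)^{|\beta|}$. By \eqref{eq:matrix} and \eqref{eq:weights},
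\[
\|H_W-H_u\|_{(s_{j+1})}\le Cb\delta L^{2d}\sum_{\alpha,\beta}(|\alpha|+|\beta|+L)\,\omega_\alpha4^{|\alpha|}\Big(\frac{s_j+3\tau_j}{s_{j+1}}\Big)^{|\beta|}\le q^Cb\delta.\qedhere
\]
\end{proof}

\section{Proof of the main results}\label{sec:proofs}
\subsection{Proof strategy}
Our lower bounds use masks $\overline{B_R}\setminus(E\cup W)$. The set $E$ is the one to be found. It lies in the shell $\mathbb A=\{L/2<|z|<L\}$. The random set $W$ lies further out.

\noindent$\bullet$ Layer $j$ of $W$ imitates a random bordered matrix, by Lemmas~\ref{lem:gray} and~\ref{lem:binary}.

\noindent$\bullet$ By Lemma~\ref{lem:border}, the error of this imitation acts like a small shift of the random parameters of layer $j+1$. It therefore hardly changes the law of the data.

\noindent$\bullet$ Outside the rows in $\I$, a bordered matrix sees the input only through $G^0$. A random factor in front of $G^0$ conceals its exact value.

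\noindent$\bullet$ What remains is a finite-dimensional problem, to which we apply \eqref{eq:Fano}.

The proof of Theorem~\ref{th4} is independent of this construction.

\subsection{Reduction to finite dimension}
\begin{theorem}\label{th:reduction}
There are constants $C,C_1,L_0$ and $C_2\ge100d$ with the following property. Let $L\ge L_0$ be an integer, $R\ge C_2L$ and $K\le L$, and let $\Pi$ be the projection onto the coordinates $|\alpha|\le C_1L^2$. Then there are a Markov kernel $\Phi$ and a random open set
\[
W\subset\{z:\ L<|z_i|<2L\text{ for all }i\},\qquad|\partial W|\le1+4\pi L,
\]
independent of $G$, such that the following holds for every open $E\subset\mathbb A$ with $\|H_E\|\le1-e^{-L}$. If
\[
\Omega=\overline{B_R}\setminus(E\cup W),\qquad X_E=(I-\Pi H_E\Pi)G,
\]
then $\TV\big(H_\Omega G,\Phi(X_E)\big)\le C/L$.
\end{theorem}

The law of $H_\Omega G$ here includes the randomness of $W$. Neither $W$ nor $\Phi$ depends on $E$.

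\begin{proof}
We choose constants in the order $a,j_0,C_1,C_2,L_0$. Each is large in terms of $d$ and the preceding ones. In Steps 1 and 2, the constants $C$ do not depend on these choices.

\smallskip\noindent\emph{Step 1: construction of $W$.}
For an integer $a$, put
\[
P_j=L^2j^a,\qquad q_j=j^{P_j},\qquad v_j=q_j^{-a}.
\]
The ratio $\log q_{j+1}/\log q_j$ is independent of $L$ and tends to $1$. Choose $j_0\ge2$ so that it is at most $1+1/a$ for $j\ge j_0$. All layer indices below satisfy $j\ge j_0$. We have
\begin{equation}\label{eq:parameters}
v_j\le q_jv_{j+1},\qquad q_{j+1}\le q_j^2,\qquad\big(L/\sqrt{P_j}\big)^{P_j}=q_j^{-a/2},\qquad\sum_jq_j^{-1}\le e^{-L^2}.
\end{equation}

Let $M$ be uniform on $\{M\in\C^{K\times K}:\|M-I\|_F\le1/2\}$. Let the $\theta_j$ be sequences as in Lemma~\ref{lem:uniform}(i), with $M$, $(\theta_j)_j$ and $G$ independent. The first $K^2$ terms of $\theta_j$, multiplied by $v_j$, serve as the real coordinates of a Hermitian $K\times K$ matrix $S_j$. The other terms serve as the real and imaginary parts of the entries of a matrix with $K$ columns and rows $\beta\notin\I$. Multiply its row $\beta$ by $v_j\omega_\beta s_j^{|\beta|}$ and call the result $Z_j$. Define
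\[
A_j=A_j(\theta_j)=[S_j,Z_jM].
\]
This is linear in $\theta_j$, and $\|A_j\|_{(2)}\le v_jq_j^C$ by \eqref{eq:weights}.

Lemma~\ref{lem:gray} applies to $A_j/v_j$ with $P=P_j$. It gives a real function $m_j$ on $U_j$ with
\[
|m_j|\le b_j:=v_jq_j^{C_0},\qquad\|H_{m_j}-A_j\|_{(s_{j+1})}\le v_jq_j^{C_0-a/2}.
\]
Apply Lemma~\ref{lem:binary} with $u=b_j\chi_{U_j}-m_j$, $b=2b_j$ and $\delta=q_j^{-a/4}$. We obtain a set $W_j\subset U_j^+$, whose cubes depend measurably on $(M,\theta_j)$. With $D_j=b_jH_{U_j}-H_{W_j}-A_j$,
\begin{equation}\label{eq:layer}
|\partial W_j|\le q_j^{2C_0-a/4}\le q_j^{-1},\qquad\|D_j\|_{(s_{j+1})}\le3v_jq_j^{2C_0-a/4}.
\end{equation}
Let $W=\bigcup_jW_j$. Its boundary lies in the union of the sets $\partial W_j$ and the torus $\{|z_1|=\dots=|z_d|=2L\}$. The torus has $(2d-1)$-dimensional measure $4\pi L$ if $d=1$, and $0$ otherwise. Hence $|\partial W|\le1+4\pi L$.

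\smallskip\noindent\emph{Step 2: removal of the errors.}
Put $T=\Pi H_E\Pi$ and $D_{j_0-1}=T-H_E$. Since $E\subset B_L$, formula \eqref{eq:matrix} gives $|(H_E)_{\beta\alpha}|\le\omega_\alpha\omega_\beta$. As $s_{j_0}\ge3/2$,
\[
\|D_{j_0-1}\|_{(s_{j_0})}\le\sum_{|\alpha|+|\beta|>C_1L^2}\omega_\alpha2^{|\alpha|}(2/3)^{|\beta|}\le(3/4)^{C_1L^2}e^{CL^2}.
\]
Now $\log q_{j_0}$ is a constant multiple of $L^2$. For large $C_1$ we thus obtain the case $j=j_0$ of
\begin{equation}\label{eq:errors}
\|D_{j-1}\|_{(s_j)}\le v_j\,q_j^{-a/16},\qquad j\ge j_0 .
\end{equation}
The other cases follow from \eqref{eq:parameters} and \eqref{eq:layer}, because $a$ is large.

The matrix $\Lambda=H_{B_R}-\sum_jb_jH_{U_j}$ is deterministic and diagonal, and
\[
H_\Omega=\Lambda-T+\sum_j(A_j+D_{j-1}).
\]
The series converges absolutely in $\|\cdot\|_{(2)}$, so it can be applied term by term to a regular $G$.

Fix $M$ and a regular $G$. By Lemma~\ref{lem:border}, \eqref{eq:errors} and $\|M^{-1}\|\le2$, we can write
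\[
D_{j-1}G=A_j(\zeta_j)\,G,\qquad\|\zeta_j\|_{\ell^1}\le e^{CL^2}q_j^{-a/16}\le q_j^{-1}.
\]
Here $\zeta_{j_0}$ is constant, and for $j>j_0$ the sequence $\zeta_j$ is a measurable function of $\theta_{j-1}$. Hence
\[
H_\Omega G=\Big(\Lambda-T+\sum_jA_j(\theta_j+\zeta_j)\Big)G .
\]
By Lemma~\ref{lem:uniform}(i), deleting all the $\zeta_j$ changes the conditional law by at most $e^{-L^2}$. Put $S=\sum_jS_j$ and $Z=\sum_jZ_j$. With \eqref{eq:regular}, we conclude that
\begin{equation}\label{eq:ideal}
\TV(H_\Omega G,Y)\le C/L,\qquad Y:=\big(\Lambda-T+[S,ZM]\big)G .
\end{equation}

\smallskip\noindent\emph{Step 3: a change of input.}
For vectors, and for matrices with $K$ columns, use the Hilbert norm
\[
\|X\|_*^2=\sum_{|\alpha|\le C_1L^2}|X_\alpha|^2+\sum_{|\alpha|>C_1L^2}4^{-|\alpha|}|X_\alpha|^2 .
\]
Then $\E\|G\|_*^2\le CL^{2d+1}$. Write $\|\cdot\|_{\rm op}$ for the associated operator norm. Since $T=\Pi T\Pi$, we have $\|I-T\|_{\rm op}\le1$ and $\|(I-T)^{-1}\|_{\rm op}\le e^L$. Define
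\[
\Delta=\Pi(\Lambda-I)+\begin{pmatrix}S&M^*Z^*\\0&0\end{pmatrix},\qquad\Theta=T-\Delta,\qquad\widetilde\Lambda=\Pi+(I-\Pi)\Lambda .
\]
By \eqref{eq:weights} and the choice of $a$, we have $\|S\|_F+\sum_\beta2^{|\beta|}|Z_\beta|\le e^{-L^2}$. By \eqref{eq:gamma} and the choice of $C_2$,
\[
0\le1-\Lambda_{\alpha\alpha}\le2^{C_1L^2+d}e^{-\pi R^2/2}+\sup_jb_j\le2e^{-L^2},\qquad|\alpha|\le C_1L^2 .
\]
So $\|\Delta\|_F$, $\|\Delta\|_{\rm op}$ and the Lipschitz constant of $M\mapsto\Delta$ in $\|\cdot\|_{\rm op}$ are at most $e^{-cL^2}$. In particular $\|(I-\Theta)^{-1}\|_{\rm op}\le2e^L$.

Let $X=(I-\Theta)G$. Since $\Theta=\Pi\Theta$, we have
\begin{equation}\label{eq:Y}
Y=\widetilde\Lambda X+\binom0{ZMG^0},\qquad G^0=X^0+\big(\Theta(I-\Theta)^{-1}X\big)^0 .
\end{equation}
This expresses $Y$ as a function of $(X,M,S,Z)$. Moreover,
\[
(I-T)^{-1}X=\big(I+(I-T)^{-1}\Delta\big)G .
\]
By \eqref{eq:KL1}, the conditional law of $X$ given $(M,S,Z)$ is within $e^{-cL^2}$ of the law of $X_E$ in total variation. At this cost, we may suppose that $Y$ is given by \eqref{eq:Y} with $X=(I-T)G'$, where $G'$ is a copy of $G$ independent of $(M,S,Z)$.

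\smallskip\noindent\emph{Step 4: absorption into $M$.}
Let $\Pi_0$ be the projection onto the coordinates in $\I$. Since $H_E^2\le H_E\le I-H_{B_{L/2}}$, estimate \eqref{eq:gamma} gives
\[
\|\Pi_0T\|^2\le\|\Pi_0H_E\Pi_0\|\le2^{L+d}e^{-\pi L^2/8}.
\]
Hence $\|\Pi_0\Theta\|_{\rm op}\le e^{-cL^2}$. Except with probability $C/L$, the matrix $G'$ is regular and $\|G'\|_*\le L^{d+1}$. In that case $\|X^0-(G')^0\|\le e^{-cL^2}$, and so
\[
\|X\|_*\le L^{d+1},\qquad\|(X^0)^{-1}\|\le2L^2 .
\]
Fix such an $X$, together with $S$ and $Z$. Then \eqref{eq:Y} reads
\[
Y=\widetilde\Lambda X+\binom0{Z\,(M+\eta(M))\,X^0},\qquad\eta(M)=M\big(\Theta(I-\Theta)^{-1}X\big)^0(X^0)^{-1}.
\]
The bounds above give $\|\eta(M)\|_F\le e^{-cL^2}$. Since $\Theta(I-\Theta)^{-1}=(I-\Theta)^{-1}-I$, the resolvent identity shows that this operator is Lipschitz in $M$ with constant $4e^{2L}e^{-cL^2}$. Hence $\eta$ is $e^{-cL^2}$-Lipschitz, with a smaller $c$. By Lemma~\ref{lem:uniform}(ii), deleting $\eta(M)$ costs at most $CK^2e^{-cL^2}$.

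Together with \eqref{eq:ideal}, this proves the theorem for
\[
\Phi(X)=\widetilde\Lambda X+\binom0{ZMX^0},
\]
where $(M,Z)$ is drawn independently of $X$. This kernel does not involve $E$.
\end{proof}

In the applications below, $R$ is large and $L=\lfloor R/C_2\rfloor$. We record three consequences. First, every realization of $\Omega$ belongs to $\M_R$ as soon as $|\partial E|\le\frac12|\partial B_R|$. Second, any guess based on the data can be imitated, up to probability $C/L$, by a randomized guess based on $X_E$. Third, if $\|H_E\|\le1-\eta$ with $\eta\le1/2$, then
\begin{equation}\label{eq:KLE}
\KL(X_E\|G)\le4K\,|E|\log(1/\eta).
\end{equation}
This follows from \eqref{eq:KL2}, because $\tr(\Pi H_E\Pi)\le|E|$ and, by convexity, $\log\frac1{1-t}\le2t\log(1/\eta)$ on $[0,1-\eta]$.

\subsection{Proof of Theorem~\ref{th1}}
\subsubsection*{Dependence on $R$} We begin with the last assertion, for which we may assume $Kr^{2d+2}\le\log R$. Then $K\le L$, and $\mathbb A$ contains $n=\lceil\sqrt L\rceil$ disjoint balls $B_r(z_i)$. Let $J$ be uniform on $\{1,\dots,n\}$ and $E=B_r(z_J)$. We have $\|H_E\|=\lambda_0(r)\le1-e^{-\pi r^2}$. So Theorem~\ref{th:reduction} applies, and $\KL(X_E\|G)\le CKr^{2d+2}$ for each value of $J$.

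No center $z_i$ lies in $[\partial\Omega]^r$. If \eqref{eq:success} holds, then $z_J$ is the only center outside $\hO$, so the estimator identifies $J$. By \eqref{eq:Fano}, identification has probability at most
\[
\frac{CKr^{2d+2}+\log2}{\log n}+\frac CL\le\frac{CKr^{2d+2}}{\log R}.
\]
This is an average over $(J,W)$, so the bound holds for some fixed $\Omega\in\M_R$.

\subsubsection*{Dependence on $\varepsilon$} For $1\le r\le R/2$, both $\overline{B_R}$ and $\overline{B_R}\setminus B_r$ belong to $\M_R$. After dividing row $\alpha$ by $\lambda_\alpha(R)$, the data become $G$ and $(I-T)G$, where $T$ is diagonal with entries $\lambda_\alpha(r)/\lambda_\alpha(R)$. By \eqref{eq:KL2} and \eqref{eq:doubling}, the divergence is at most
\[
2K\sum_\alpha\log\big(1+4^{-|\alpha|}e^{4\pi r^2}\big)\le CKr^{2d+2}.
\]
Under \eqref{eq:success}, the value $\chi_{\hO}(0)$ tells the two masks apart. Failure probability at most $\varepsilon$ therefore forces $4\varepsilon\ge e^{-CKr^{2d+2}}$. As $\varepsilon\le1/2$, the first part also gives $\log R\le CKr^{2d+2}$. Together these yield $\log(R/\varepsilon)\le CKr^{2d+2}$.

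\subsubsection*{A matching estimator} For $\gamma\in\Z^{2d}$, let $\Pi_\gamma$ be the projection onto the span of $\{\pi(\gamma)h_\alpha:|\alpha|\le r^2/4\}$. Its rank is $n\asymp r^{2d}$. Put $\eta=e^{-r^2/10}$. Let $\hO$ be the union of those cubes $\gamma+[0,1)^{2d}$ that meet $\overline{B_R}$ and satisfy
\[
\sum_{k=1}^K\|\Pi_\gamma H_\Omega\No_k\|_2^2\ge\eta Kn .
\]
For large $r_0$, estimate \eqref{eq:gamma} gives $\|\Pi_\gamma(I-H_{B_{r/2}(\gamma)})\Pi_\gamma\|\le2^{r^2/4+d}e^{-\pi r^2/8}\le\eta^2$.

Consider a cube that meets $\overline{B_R}$ and contains a point $z\notin[\partial\Omega]^r$. If $z\in\Omega$, then $B_{r/2}(\gamma)\subset\Omega$. The covariance of $\Pi_\gamma H_\Omega\No_k$ then satisfies
\[
\Pi_\gamma H_\Omega^2\Pi_\gamma\ge(\Pi_\gamma H_\Omega\Pi_\gamma)^2\ge\tfrac14\Pi_\gamma ,
\]
and the cube is omitted with probability at most $\P(\Gamma_{Kn}\le4\eta Kn)\le(4e\eta)^{Kn}$. If $z\notin\Omega$, then $B_{r/2}(\gamma)$ misses $\Omega$, and the covariance is at most $\eta^2\Pi_\gamma$. The cube is then included with probability at most $\P(\Gamma_{Kn}\ge Kn/\eta)\le(2e^{-1/(2\eta)})^{Kn}$.

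Both bounds are at most $e^{-cKr^{2d+2}}$. Hence \eqref{eq:success} fails with probability at most $CR^{2d}e^{-cKr^{2d+2}}$, which proves the upper bound. \qed

\subsection{Proof of Theorem~\ref{th2}}
Since $t\ge t_0$, the radius $R$ is large and $K\le\log R\le L$.

\subsubsection*{Lower bound} Let $r=\lfloor(c_1t/\log t)^{1/(2d)}\rfloor$ with $c_1$ small. Then $2\le r\le\log R$ and $Kr^{2d}\log r\le c_1\log R$. Consider the closed periodic set
\[
\Xi=\tfrac12\Z^{2d}+\big[0,\tfrac1{4r}\big]^{2d}.
\]
The system $\{\pi(\gamma)\varphi:\gamma\in\frac12\Z^{2d}\}$ is a frame of $L^2(\R^d)$, by \cite[Theorem 7.5.3]{Gr} and tensor products. Its translates have the same frame bounds. Integrating over them gives $H_\Xi\ge cr^{-2d}I$.

Among the open cubes of the grid $r\Z^{2d}$ inside $\mathbb A$, form $p=\lfloor c_2(L/r)^{2d-1}\rfloor$ disjoint groups of $n=\lceil\sqrt L\rceil$ cubes. Choose one cube in each group, uniformly and independently. Let $E$ be the union of the chosen cubes with $\Xi$ removed. The part of $\Xi$ in one cube has perimeter at most $Cr^{2d}r^{1-2d}\le Cr^{2d-1}$. So $|\partial E|\le Cpr^{2d-1}\le\frac12|\partial B_R|$ if $c_2$ is small.

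Since $H_E\le I-H_\Xi$, Theorem~\ref{th:reduction} applies, and \eqref{eq:KLE} bounds the divergence by $CKp\,r^{2d}\log r$. By \eqref{eq:Fano}, for small $c_1$, any guess of the chosen cubes from the data is wrong in at least $p/2$ groups on average.

Given $\hO$, guess in each group a cube $Q'$ that minimizes $|Q'\cap\hO|$. If it differs from the chosen cube $Q$, then $Q'\subset\Omega$, and the error inside $Q\cup Q'$ has measure at least
\[
\big(r^{2d}-|Q'\cap\hO|\big)+\big(|Q\cap\hO|-|Q\cap\Xi|\big)\ge r^{2d}/2 .
\]
Hence $\E|\Omega\triangle\hO|\ge p\,r^{2d}/4\ge crR^{2d-1}$. The same bound holds for some fixed $\Omega\in\M_R$, so $\mathcal{E}_\varphi(R,K)\ge cr$.

\subsubsection*{Upper bound} Now let $r=\lceil(C_3t/\log t)^{1/(2d)}\rceil$ with $C_3$ large, so that $Kr^{2d}\log r\ge\frac{C_3}{4d}\log R$. As in \cite{RS}, let
\[
\rho(z)=\frac1K\sum_{k=1}^K|V_\varphi H_\Omega\No_k(z)|^2 .
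\]
Each half-open cube $Q$ of the grid $r\Z^{2d}$ contains $n=r^{2d}$ points $\gamma\in\Z^{2d}$. Let $\hO$ be the union of the cubes in which at least half of these points satisfy $\rho(\gamma)\ge1/r$.

Put $\psi(\gamma)=\langle H_\Omega\pi(\gamma)\varphi,\pi(\gamma)\varphi\rangle=\int_\Omega e^{-\pi|u-\gamma|^2}\ud u$. Since $\E\rho(\gamma)=\|H_\Omega\pi(\gamma)\varphi\|_2^2$, we have $\psi^2\le\E\rho\le\psi$. For $w\in\gamma+[0,1)^{2d}$,
\[
|\chi_\Omega(w)-\psi(\gamma)|\le C\int|\chi_\Omega(w)-\chi_\Omega(w+h)|\,e^{-|h|^2}\ud h .
\]
Let $\Omega_*$ be the union of the unit cubes $\gamma+[0,1)^{2d}$ with $\psi(\gamma)\ge1/2$. Integrating the last inequality and using \eqref{eq:BV} gives
\begin{equation}\label{eq:pixel}
|\Omega\triangle\Omega_*|+\sum_{\psi(\gamma)<1/2}\psi(\gamma)\le C|\partial\Omega| .
\end{equation}
Also by \eqref{eq:BV},
\[
\sum_Q\min\big(|Q\cap\Omega|,|Q\setminus\Omega|\big)\le\frac1n\sum_Q\int_Q\int_Q|\chi_\Omega(w)-\chi_\Omega(u)|\ud w\ud u\le Cr|\partial\Omega| .
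\]
Call $Q$ \emph{heavy} if $|Q\cap\Omega_*|\ge3n/4$, and \emph{light} otherwise. The last two displays imply
\begin{equation}\label{eq:heavy}
\sum_{Q\text{ light}}|Q\cap\Omega_*|+\sum_{Q\text{ heavy}}|Q\setminus\Omega_*|\le Cr|\partial\Omega| .
\end{equation}
It thus suffices to bound the expected volume of the light cubes that are included and of the heavy cubes that are omitted.

By Markov's inequality, $\P(\rho(\gamma)\ge1/r)\le\min(1,r\psi(\gamma))$. The expected volume of the included light cubes is at most twice the sum of these numbers over $\gamma$ in light cubes. By \eqref{eq:pixel} and \eqref{eq:heavy}, this is at most $Cr|\partial\Omega|$.

An omitted heavy cube contains a set $F$ of at least $n/4$ lattice points at which $\psi\ge1/2$ and $\rho<1/r$. Fix a candidate $F$. The covariance matrix of $(V_\varphi H_\Omega\No_1(\gamma))_{\gamma\in F}$ has trace at least $\#F/4$. It is dominated by the Gram matrix of the vectors $\pi(\gamma)\varphi$, whose entries have moduli $e^{-\pi|\gamma-\gamma'|^2/2}$, so its norm is at most $C$. It therefore has $n'\ge cn$ eigenvalues that are at least $1/8$. By \eqref{eq:gamma},
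\[
\P(\rho<1/r\text{ on }F)\le\P(\Gamma_{Kn'}\le8Kn/r)\le(C/r)^{cKn}.
\]
There are at most $2^n$ candidates, and $r$ is large. So a heavy cube is omitted with probability at most $r^{-cKn}$, which is at most $1/R$ for large $C_3$. The heavy cubes have total volume at most $\frac43|\Omega_*|\le CR^{2d}$, and contribute at most $CR^{2d-1}\le C|\partial\Omega|$. Hence $\mathcal{E}_\varphi(R,K)\le Cr$. \qed

\subsection{Proof of Theorem~\ref{th3}}
By Theorem~\ref{th1} and monotonicity in $r$, we may assume that $r$ is small. Since $R$ is large in terms of $r$, we may also assume $K\le L$. Put
\[
\kappa=(16\pi e^4)^{-1},\qquad n=\lfloor\kappa/r^2\rfloor,\qquad\ell=4nr ,
\]
so that $\pi\ell^2\le e^{-4}n$.

The Hobby--Rice theorem \cite{HR} states that any $n$ real integrable functions on an interval are orthogonal to a $\pm1$-valued step function with at most $n$ jumps. Apply it to $u^{2k+2d-1}e^{-\pi u^2}$, $0\le k<n$, on $[0,\ell]$. Up to a null set, this splits $B_\ell$ into disjoint open radial sets $E^+$ and $E^-$, made of at most $n+1$ shells in total. The diagonal matrix $H_{E^+}-H_{E^-}$ vanishes for $|\alpha|<n$. By \eqref{eq:gamma}, its other entries have modulus at most $\lambda_\alpha(\ell)\le e^{-3|\alpha|}$. Thus
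\[
\|H_{E^+}-H_{E^-}\|_F\le Ce^{-2n}.
\]
One of the shells has width at least $2r$, and so contains a ball $B_r(w)$. We may suppose that it belongs to $E^+$.

Take $\lceil\sqrt L\rceil$ disjoint balls $B_{2\ell}(z_i)\subset\mathbb A$. Let $E_0=\bigcup_i(z_i+E^-)$, and obtain $E_i$ from $E_0$ by replacing $z_i+E^-$ with $z_i+E^+$. By \eqref{eq:doubling}, for every $i\ge0$,
\[
H_{E_i}\le\sum_lH_{B_\ell(z_l)}\le(1+e^{-n})^{-1}\sum_lH_{B_{2\ell}(z_l)}\le(1+e^{-n})^{-1}I .
\]
For large $R$, Theorem~\ref{th:reduction} therefore applies, and $|\partial E_i|\le\frac12|\partial B_R|$. With $T_i=\Pi H_{E_i}\Pi$, we have $\|(I-T_0)^{-1}(T_0-T_i)\|_F\le Ce^{-n}$. By \eqref{eq:KL1}, $\KL(X_{E_i}\|X_{E_0})\le CKe^{-2n}$.

If $E=E_i$ with $i\ge1$ and \eqref{eq:success} holds, then $z_i+w$ is the only one of the points $z_l+w$ outside $\hO$. By \eqref{eq:Fano}, success probability $1/2$ throughout $\M_R$ requires
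\[
\frac12\le\frac{CKe^{-2n}+\log2}{\log\sqrt L}+\frac CL .
\]
Hence $K\ge ce^{2n}\log R$. \qed

\subsection{Proof of Theorem~\ref{th4}}\label{sec:generic}
\subsubsection*{The windows} Let $\phi_\eta=\eta^{-d}\phi(\cdot/\eta)$, where $\phi$ is a smooth probability density supported in the unit ball of $\R^d$. Let $\mathcal G$ consist of those $g\in\S(\R^d)$ with the following property. For every $\ell\in\N$ and $y\in\mathbb Q^d$, there are arbitrarily large integers $N$ and numbers $\lambda=\lambda_N>0$ such that
\begin{equation}\label{eq:comb}
\max_{N\le|t|\le N^4}\Big|\lambda g(t)-\sum_{k\in\Z^d}\phi_\eta(t-y-\ell k)\Big|<\eta,\qquad\eta=N^{-4d-4}.
\end{equation}
For fixed $\ell,y,N_0$, the set of $g$ satisfying \eqref{eq:comb} for some $N\ge N_0$ and some $\lambda$ is open. It is also dense. Indeed, given $g_0\in C_c^\infty$, take $N$ beyond its support, and add to $g_0$ an arbitrarily small multiple of a function in $C_c^\infty$ that equals the sum in \eqref{eq:comb} on the shell. By Baire's theorem, $\mathcal G$ is a dense $G_\delta$ set. It is invariant under multiplication by positive scalars, so its normalized elements form a dense $G_\delta$ subset of the normalized windows. Fix such a $g$.

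\subsubsection*{Uniqueness} Let $\mathcal P$ be the set of pairs $(\chi,u)$ such that $\chi$ is a compactly supported indicator function of bounded variation, $u\in C^1(\R^{2d})$, and $\{u=0\}$ is null for the variation measure $|D\chi|$. We claim that, on $\mathcal P$,
\begin{equation}\label{eq:unique}
V_g^*(\chi u)=V_g^*(\chi'u')\quad\Longrightarrow\quad\chi=\chi'\ \text{ a.e.}
\end{equation}

By a \emph{line} we mean a line parallel to the $\xi_1$-axis. The slicing theorem \cite[Section 3.11]{AFP} states that $|\partial_{\xi_1}\chi|$ is the integral of the variation measures of the restrictions of $\chi$ to lines. Hence, on almost every line, $\chi$ is equivalent to a step function with finitely many jumps, and $u\ne0$ at each of them. The same holds for $(\chi',u')$. So
\[
F=\chi u-\chi'u'
\]
jumps wherever exactly one of $\chi,\chi'$ does. Two compactly supported indicator functions on a line coincide if they have the same jump points. It therefore suffices to show that $V_g^*F=0$ rules out jumps of $F$ on almost every line.

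The function $F$ is bounded, compactly supported and of bounded variation. Choose $\ell\in\N$ so that it is supported in $Q\times\R^d$, where $Q=[-\ell/4,\ell/4]^d$. Fix $y\in\mathbb Q^d$, and let $N\to\infty$ along integers satisfying \eqref{eq:comb}. Implied constants may now depend on $F$, $\ell$ and $y$. Put
\[
f_k(s)=\int F(s,\xi)\,e^{2\pi i\xi\cdot(y+\ell k+s)}\ud\xi,\qquad k\in\Z^d .
\]
If $2N\le|\ell k|\le N^4/2$ and $s\in Q$, then \eqref{eq:comb} gives
\[
0=\lambda V_g^*F(y+\ell k+s)=\iint F(x,\xi)\,\phi_\eta(s-x)\,e^{2\pi i\xi\cdot(y+\ell k+s)}\ud x\ud\xi+\mathcal{O}(\eta).
\]
Convolution with $\phi_\eta$ in the variable $x$ changes $F$ by $\mathcal{O}(\eta)$ in $L^1$. So $\|f_k\|_1=\mathcal{O}(\eta)$ for these $k$. As the $f_k$ are uniformly bounded,
\begin{equation}\label{eq:gap}
\sum_{2N\le|\ell k|\le N^4/2}\|f_k\|_2^2=\mathcal{O}(N^{4d}\eta)=\mathcal{O}(N^{-4}).
\end{equation}

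On $\R^d\times(\R/\ell^{-1}\Z)^d$, consider the periodization
\[
\mathcal Z(s,\xi)=\sum_{n\in\Z^d}F(s,\xi+n/\ell)\,e^{2\pi i(\xi+n/\ell)\cdot(y+s)} .
\]
It is bounded and of bounded variation. Together with Parseval's identity, this gives
\[
\Psi(h):=\|\mathcal Z(\cdot,\cdot+h)-\mathcal Z\|_2^2=\ell^d\sum_k|e^{2\pi i\ell k\cdot h}-1|^2\,\|f_k\|_2^2=\mathcal{O}(|h|).
\]
Averaging over $|h|\le N^{-4}$ shows that $\sum_{|\ell k|>N^4/2}\|f_k\|_2^2=\mathcal{O}(N^{-4})$. Now take $h=N^{-3}e_1$. The terms with $|\ell k|<2N$ contribute $\mathcal{O}(N^2|h|^2)=\mathcal{O}(N^{-4})$ to $\Psi(h)$. With \eqref{eq:gap}, we obtain
\[
\Psi(h)/|h|=\mathcal{O}(1/N)\longrightarrow0 .
\]

If $\mathcal Z$ has a jump of size $\delta$ on a line, then the integral of $|\mathcal Z(\cdot,\cdot+h)-\mathcal Z|^2/|h|$ over a period of that line has lower limit at least $|\delta|^2$. By Fatou's lemma, $\mathcal Z$ has no jumps on almost every line. This holds simultaneously for all $y\in\mathbb Q^d$. Writing $[F]$ for the jump of $F$, we thus have, at every point of almost every line,
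\[
\sum_n[F](s,\xi+n/\ell)\,e^{2\pi in\cdot(y+s)/\ell}=0\qquad\text{for all }y\in\mathbb Q^d .
\]
The left side is a trigonometric polynomial in $y$, so all its coefficients vanish. This proves \eqref{eq:unique}.

\subsubsection*{The estimator} We first check that $\mathcal P$ is a Borel subset of $L^1(\R^{2d})\times C^1(\R^{2d})$. The pairs in which $\chi$ is an indicator supported in $\overline{B_n}$, with variation at most $n$, form a closed set. On it, $|D\chi|(\{u=0\})=\lim_k\int e^{-k|u|}\ud|D\chi|$ is a limit of lower semicontinuous functions. So $\mathcal P$ is Borel. The map $\mathcal V(\chi,u)=V_g^*(\chi u)\in L^2(\R^d)$ is continuous on each of these closed sets, and hence Borel on $\mathcal P$.

Let $A\subset L^1$ be Borel. By \eqref{eq:unique}, the images under $\mathcal V$ of $\mathcal P\cap\{\chi\in A\}$ and $\mathcal P\cap\{\chi\notin A\}$ are disjoint analytic sets. By Lusin's theorem \cite[Theorem 14.7]{Ke}, they are separated by a Borel set. Thus $\chi$ is measurable with respect to the $\sigma$-algebra generated by $\mathcal V$. By the Doob--Dynkin lemma, $\chi=\mathcal R(\mathcal V(\chi,u))$ on $\mathcal P$ for some Borel map $\mathcal R:L^2(\R^d)\to L^1(\R^{2d})$.

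Let $\hO$ be the essential support of $\mathcal R(H_\Omega\No_1)$. This is an estimator, since $z\in\hO$ means that $\int_{B_{1/n}(z)}|\mathcal R(H_\Omega\No_1)|>0$ for all $n$.

Finally, let $\Omega$ be compact with $|\partial\Omega|<\infty$. The function $V_g\No_1$ is smooth, and it vanishes at any given point with probability zero. By Fubini's theorem, $(\chi_\Omega,V_g\No_1)\in\mathcal P$ almost surely. In that case $\hO$ is the essential support of $\chi_\Omega$, which contains the interior of $\Omega$ and is contained in $\Omega$. \qed

\end{document}
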